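# ONE TILTING LEMMA: A SHORT PROOF OF THE TAILSAFE RISK GUARANTEE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

TailSafe releases a correction to a long-tailed classifier only after an independent paired-loss audit. Its main theorem bounds the probability that the returned classifier exceeds an overall or group risk budget. The original proof applies Bernstein's inequality at an unknown second moment and then estimates that moment with a separate tail bound. This note gives a proof in which the unknown moment never appears. The audit law is tilted linearly, and a telescoping sum shows that the tilt can be chosen after seeing the data at no cost in confidence. The resulting lemma and Hoeffding's inequality give the whole theorem, for the unchanged procedure and every pre-audit selector. With $L$ candidate priors, the failure bound improves from $\delta_{\mathrm{id}}+\delta_{\mathrm r}$ to $\delta_{\mathrm{id}}/L+2\delta_{\mathrm r}/3$.

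## 1 INTRODUCTION

Certifying a correction under label shift involves two possible errors: the true prior may be discarded, or a harmful candidate may pass the audit. Theorem 1 of TailSafe (Anonymous, 2027) controls both. The first error is handled by Hoeffding's inequality. The second is harder, because the audit radius is computed from the same observations whose mean it must cover.

The original proof resolves this dependence through a population quantity. It bounds the deviation by the expected sum of squares, bounds that expectation by the observed sum of squares, and combines the two events. The detour arises because an exponential-moment argument fixes its tilt in advance, while the best tilt depends on the sample. This suggests a question: *can each sample be given its own tilt?*

For independent paired losses it can. Stronger linear tilts move every observation upward, and the sets on which their likelihood ratios are large are closed upward. Probability charged to one tilt is therefore still present under the next. **All tilts share a single unit of probability, so no variance has to be estimated.**

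The contributions follow from this observation:

- ❶ **A self-contained audit inequality.** A change of measure on $\{-1,0,1\}^n$ bounds the deviation directly by the observed sum of squares (Lemma 1).
- ❷ **The full theorem from one lemma.** Prior retention, risk control, and protected preservation follow with smaller failure probabilities (Theorem 1). The complete proof is Appendix A.
- ❸ **Consequences for execution.** The proof validates a smaller audit radius (Corollary 1). Separately, one Markov inequality recovers the companion execution theorem (Appendix B).

## 2 Related Work

**Safety testing and variance-adaptive bounds.** The only earlier proof of the theorem known to us is Appendix C of Anonymous (2027). It follows the two-stage pattern of empirical Bernstein bounds (Maurer & Pontil, 2009). We keep its use of Hoeffding's inequality, its treatment of missing classes, and its reduction to one violated constraint, which is the intersection–union principle (Berger & Hsu, 1996). The variance-adaptive part is replaced.

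**Bets optimized in hindsight.** Wang & Zhao (2003) and Gaffke (2005) conjectured that a betting product still obeys Markov's bound after maximization over the bet. Ming et al. (2026) prove this by showing that normalized elementary symmetric polynomials form a demi-supermartingale. Zhu & Duchi (2026) treat the problem independently by leave-one-out duality. The maximal inequality inside our Lemma 1 is not new: it follows from Lemmas 2.3 and 5.1 of Ming et al., whose result suggested the present route. We prove the case needed here directly from stochastic monotonicity, without symmetric polynomials or duality. The first-crossing decomposition is classical (Ville, 1939), and its combination with monotone events goes back at least to Newman & Wright (1982).

**From products to explicit radii.** Quadratic lower bounds on $\log(1+x)$ are a standard way to turn a betting product into a self-normalized inequality (Fan et al., 2015; Orabona & Jun, 2024; Waudby-Smith & Ramdas, 2024). We use one that can be read off the power series.

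## 3 TailSafe: Setting and Decision Rule

This section restates the parts of the procedure on which the theorem depends.

### 3.1 Label shift and risk budgets

There are $C$ classes, and source and target share their class-conditional laws. The target prior $\pi_t$ belongs to a fixed dictionary $\mathcal Q$ of $L$ priors, which has a protected subset $\mathcal P_0$. An action $a$ is a classifier with class error rates $r_c(a)$. Its gain over the baseline $a_0$ is $d_c(a)=r_c(a_0)-r_c(a)\in[-1,1]$.

Fix a finite collection of class groups. For a prior $q$, let $\mathcal H(q)$ consist of the overall index $0$ and the groups of positive $q$-mass. Set $w_0(q)=q$, and let $w_g(q)$ be $q$ conditioned on group $g$. Given budgets $\beta_h\ge0$, call $a$ *feasible* if

$$w_h(\pi_t)^\top d(a)+\beta_h\ge0\qquad\text{for all }h\in\mathcal H(\pi_t).\tag{1}$$

Equivalently, each overall or group target risk exceeds that of the baseline by at most its budget. The baseline is always feasible.

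The data are $m\ge1$ i.i.d. target inputs and three labeled source splits, used for identification, selection, and auditing. Given the fitting data, source labels, and split assignments, the source features are independent class-conditional draws and are independent of the target batch.

### 3.2 Compatible priors

Let $\phi$ be a fixed map into $[0,1]^J$, and put $M_{jc}=\mathbb E[\phi_j(X)\mid Y=c]$. Let $\widehat m$ be the target average of $\phi$. Column $c$ of $\widehat M$ averages $\phi$ over the $n_c^{\mathrm{id}}$ identification examples of class $c$, and is zero if there are none. Define

$$\begin{aligned}
\eta_{\mathrm{id}}(q)&=\sum_{c:\,n_c^{\mathrm{id}}=0}q_c, & V_{\mathrm{id}}(q)&=\frac1m+\sum_{c:\,n_c^{\mathrm{id}}>0}\frac{q_c^2}{n_c^{\mathrm{id}}},\\
r_{\mathrm{id}}(q)&=\eta_{\mathrm{id}}(q)+\sqrt{\frac{V_{\mathrm{id}}(q)}2\log\frac{2JL}{\delta_{\mathrm{id}}}}, & \mathcal U_T&=\{q\in\mathcal Q:\|\widehat m-\widehat Mq\|_\infty\le r_{\mathrm{id}}(q)\}.
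\end{aligned}\tag{2}$$

### 3.3 Paired audit and release

Let $\mathcal F_{\mathrm{pre}}$ denote all pre-audit information. It includes the audit class counts $n_c^{\mathrm{risk}}$ and any independent selector randomness, but no audit features. The candidate $a^\star$ is any $\mathcal F_{\mathrm{pre}}$-measurable action.

For audit example $i$, of class $c(i)$, let $Z_i\in\{-1,0,1\}$ be the baseline's error indicator minus the candidate's. A probability vector $w$ gives this example the weight $\gamma_i=w_{c(i)}/n^{\mathrm{risk}}_{c(i)}$. The audit statistics are

$$\widehat G_w=\sum_i\gamma_iZ_i,\quad \widehat v_w=\sum_i\gamma_i^2Z_i^2,\quad V_w=\sum_i\gamma_i^2,\quad b_w=\max_i\gamma_i,\quad \eta_w=\sum_{c:\,n_c^{\mathrm{risk}}=0}w_c,$$

where empty sums and maxima are zero. With $\ell=\log(3/\delta_{\mathrm r})$, set

$$\begin{aligned}
\overline v_w&=\min\{V_w,\ 2\widehat v_w+2b_w^2\ell\},\\
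r_w&=\min\Big\{\sqrt{2V_w\ell},\ \sqrt{2\overline v_w\ell}+\tfrac43b_w\ell\Big\},\\
L_w&=\max\{-1,\ \widehat G_w-\eta_w-r_w\}.
\end{aligned}\tag{3}$$

The output is $\widehat a=a^\star$ if $\mathcal U_T$ is nonempty, $\mathcal U_T\cap\mathcal P_0=\varnothing$, and

$$L_{w_h(q)}+\beta_h\ge0\qquad\text{for all }q\in\mathcal U_T,\ h\in\mathcal H(q).\tag{4}$$

In every other case, $\widehat a=a_0$.

## 4 Guarantees Without Variance Estimation

### 4.1 The release guarantee

**Theorem 1** (Risk control and protected preservation)**.** *In the setting of Section 3, let $\delta_{\mathrm{id}},\delta_{\mathrm r}>0$ and $\delta=\delta_{\mathrm{id}}+\delta_{\mathrm r}<1$. For every pre-audit selector,*

$$\Pr(\pi_t\notin\mathcal U_T)\le\frac{\delta_{\mathrm{id}}}L,\qquad \Pr(\widehat a\text{ is infeasible})\le\frac{\delta_{\mathrm{id}}}L+\frac{2\delta_{\mathrm r}}3.$$

*If $\pi_t\in\mathcal P_0$, then $\Pr(\widehat a\ne a_0)\le\delta_{\mathrm{id}}/L$.*

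Theorem 1 of Anonymous (2027) is this statement with the larger bounds $\delta_{\mathrm{id}}$, $\delta$, and $\delta_{\mathrm{id}}$.

All three claims concern the true prior alone. Hoeffding's inequality shows that it is retained. Once it is retained, an infeasible candidate can be released only if one fixed weighted sum overshoots its mean by more than $r_w$. Hoeffding's inequality covers the first branch of that radius, and the next lemma covers the second (Appendix A.3).

### 4.2 A bound from observed changes

**Lemma 1** (Self-normalized paired tail)**.** *Let $Z_1,\dots,Z_n$ be independent with values in $\{-1,0,1\}$, and let $\xi_i=\gamma_iZ_i$ for constants $0\le\gamma_i\le b$. Put $D=\sum_i(\xi_i-\mathbb E\xi_i)$ and $U=\sum_i\xi_i^2$. For every $\ell>0$,*

$$\Pr\big(D>\sqrt{2U\ell}+b\ell\big)\le e^{-\ell}.$$

Every outcome in this event becomes at least $e^\ell$ times as likely under some linear tilt. When the tilts are taken in increasing order, these contributions telescope to at most one (Appendix A.2). Table 1 compares the two proofs.

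Table 1: Ingredients of the two proofs of the release guarantee.

| | Anonymous (2027), Appendix C | Appendix A below |
|---|---|---|
| Imported tail inequalities | Hoeffding, Bernstein | Hoeffding |
| Population second moment | Bounded by a Chernoff argument | Absent |
| Audit failure events | 3 | 2 |
| Priors analyzed | All $L$ | The true prior |
| Failure bound | $\delta_{\mathrm{id}}+\delta_{\mathrm r}$ | $\delta_{\mathrm{id}}/L+2\delta_{\mathrm r}/3$ |

### 4.3 Evidence needed by the audit

**Corollary 1** (A smaller valid radius)**.** *Put $\ell^\circ=\log(2/\delta_{\mathrm r})$ and replace $r_w$ by*

$$r_w^\circ=\min\Big\{\sqrt{2V_w\ell^\circ},\ \sqrt{2\widehat v_w\ell^\circ}+b_w\ell^\circ\Big\}.$$

*Then Theorem 1 holds with $\delta_{\mathrm r}$ in place of $2\delta_{\mathrm r}/3$.*

Consider a fully observed group with $N$ equally weighted examples and no observed change. Take budget $0.02$ and $\delta_{\mathrm r}=0.025$, as in Appendix J.3 of Anonymous (2027). The original check requires $(10/3)\log(120)/N\le0.02$, or $N\ge798$. The new check requires $\log(80)/N\le0.02$, or $N\ge220$.

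## 5 Conclusion

The TailSafe guarantee follows from Hoeffding's inequality and one monotone change of measure. Choosing the tilt from the sample removes the population second moment from the proof. It also shows that the radius needs no allowance for estimating that moment.

## AI USE STATEMENT

This note, including its proofs, was written by an AI system. The proofs have not been machine-checked.

## REFERENCES

Anonymous. TailSafe: Decision-relevant certification for long-tailed adaptation. Under review at the *International Conference on Learning Representations*, 2027.

Roger L. Berger and Jason C. Hsu. Bioequivalence trials, intersection-union tests and equivalence confidence sets. *Statistical Science*, 11(4):283–319, 1996.

Xiequan Fan, Ion Grama, and Quansheng Liu. Exponential inequalities for martingales with applications. *Electronic Journal of Probability*, 20, 2015.

Norbert Gaffke. Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable. *Mathematical Methods of Statistics*, 14, 2005.

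Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

Andreas Maurer and Massimiliano Pontil. Empirical Bernstein bounds and sample variance penalization. *arXiv preprint arXiv:0907.3740*, 2009.

Jiahao Ming, Aaditya Ramdas, Yi Shen, Ruodu Wang, and Ian Waudby-Smith. Combining e-values using demi-supermartingales. *arXiv preprint arXiv:2603.10329*, October 2026 version.

Charles M. Newman and A. Larry Wright. Associated random variables and martingale inequalities. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 59, 1982.

Francesco Orabona and Kwang-Sung Jun. Tight concentrations and confidence sequences from the regret of universal portfolio. *IEEE Transactions on Information Theory*, 70(1), 2024.

Jean Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

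Weizhen Wang and Linda H. Zhao. Nonparametric tests for the mean of a non-negative population. *Journal of Statistical Planning and Inference*, 110, 2003.

Ian Waudby-Smith and Aaditya Ramdas. Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society, Series B*, 86(1), 2024.

Yifan Zhu and John C. Duchi. Finite-sample nonparametric mean tests: Leave-one-out duality and asymptotic optimality. *arXiv preprint arXiv:2609.05360*, 2026.

# Appendix

- **Appendix A** proves Lemma 1, Theorem 1, and Corollary 1.
- **Appendix B** proves the companion execution theorem, which is not needed for Theorem 1.
- **Appendix C** records limitations.

## A Proof of Risk Control

### A.1 Conditioning and the imported inequality

Condition throughout on the fitting data, source labels, and split assignments. The bounds are constants, so they survive averaging over these quantities.

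The only imported result is Theorem 2 of Hoeffding (1963). If independent variables $Y_i$ lie in intervals of lengths $\rho_i$, then for every $s>0$,

$$\Pr\Big(\sum_i(Y_i-\mathbb EY_i)>\sqrt{\tfrac s2\textstyle\sum_i\rho_i^2}\Big)\le e^{-s}.\tag{A.1}$$

### A.2 Monotone tilting

*Proof of Lemma 1.* Let $P$ be the law of $(Z_i)$ on the finite set $\{-1,0,1\}^n$, and let $B=\{D>\sqrt{2U\ell}+b\ell\}$. For $\lambda\ge0$ with $\lambda b<1$, define

$$W_\lambda=\prod_i\frac{1+\lambda\xi_i}{1+\lambda\,\mathbb E\xi_i},\qquad P_\lambda(z)=W_\lambda(z)P(z).$$

The factors are positive, independent, and have mean one. Hence $P_\lambda$ is a product probability measure.

**Every point of $B$ has a good tilt.** For $|x|<1$, we have $0\le x-\log(1+x)\le\frac12\sum_{k\ge2}|x|^k=\frac{x^2}{2(1-|x|)}$. At a point of $B$, take $\lambda=2\ell/(D+b\ell)$. Since $D>b\ell$, this satisfies $\lambda b<1$. Since $2U\ell<(D-b\ell)^2$,

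$$\log W_\lambda\ \ge\ \lambda D-\frac{\lambda^2U}{2(1-\lambda b)}\ =\ \lambda\Big(D-\frac{U\ell}{D-b\ell}\Big)\ >\ \lambda\,\frac{D+b\ell}2\ =\ \ell.$$

**Stronger tilts move mass upward.** The marginals satisfy

$$P_\lambda(Z_i=\pm1)=P(Z_i=\pm1)\,\frac{1\pm\lambda\gamma_i}{1+\lambda\,\mathbb E\xi_i}.$$

Because $|\mathbb E\xi_i|\le\gamma_i$, the mass at $+1$ is nondecreasing in $\lambda$ and the mass at $-1$ is nonincreasing. Generating each coordinate as the quantile of its own uniform variable therefore makes every coordinate nondecreasing in $\lambda$. Thus $P_\lambda(A)$ is nondecreasing in $\lambda$ whenever $A$ is closed upward in the coordinatewise order.

**The contributions telescope.** List the finitely many tilts chosen for points of $B$ as $\lambda_1<\dots<\lambda_k$. Set $\lambda_0=0$, $A_0=\varnothing$, and $A_j=A_{j-1}\cup\{W_{\lambda_j}>e^\ell\}$, so that $B\subseteq A_k$. Each $A_j$ is closed upward, because each $W_\lambda$ is coordinatewise nondecreasing. On $A_j\setminus A_{j-1}$ we have $W_{\lambda_j}>e^\ell$, and so

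$$e^\ell P(A_j\setminus A_{j-1})\ \le\ P_{\lambda_j}(A_j)-P_{\lambda_j}(A_{j-1})\ \le\ P_{\lambda_j}(A_j)-P_{\lambda_{j-1}}(A_{j-1}).$$

Summing over $j$ gives $e^\ell P(B)\le P_{\lambda_k}(A_k)\le1$. □

### A.3 From the lemma to the decision

*Proof of Theorem 1.* **Retention and protection.** Coordinate $j$ of $\widehat m-\widehat M\pi_t$ is a sum of independent terms, lying in intervals whose squared lengths total $V_{\mathrm{id}}(\pi_t)$. By label shift, its mean is

$$\sum_{c:\,n_c^{\mathrm{id}}=0}\pi_{t,c}M_{jc}\in[0,\eta_{\mathrm{id}}(\pi_t)].$$

Apply Eq A.1 to both signs of all $J$ coordinates, with $s=\log(2JL/\delta_{\mathrm{id}})$. This gives $\Pr(\pi_t\notin\mathcal U_T)\le\delta_{\mathrm{id}}/L$. Retaining a protected prior forces $\widehat a=a_0$, which proves the protection claim.

**Risk control.** Condition on $\mathcal F_{\mathrm{pre}}$ and suppose $\pi_t\in\mathcal U_T$. The vector $d=d(a^\star)$ is now fixed, and the $Z_i$ are independent with means $d_{c(i)}$. If $a^\star$ is feasible, both possible outputs are feasible.

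Otherwise, fix one $h$ that violates Eq 1 and put $w=w_h(\pi_t)$. Release requires

$$L_w\ \ge\ -\beta_h\ >\ w^\top d\ \ge\ \max\{-1,\ \mathbb E\widehat G_w-\eta_w\},$$

where the last inequality uses $d_c\ge-1$. By the definition of $L_w$, this forces $\widehat G_w-\mathbb E\widehat G_w>r_w$. Also $\widehat v_w\le V_w$, so $\overline v_w\ge\widehat v_w$ and

$$r_w\ \ge\ \min\Big\{\sqrt{2V_w\ell},\ \sqrt{2\widehat v_w\ell}+b_w\ell\Big\}.\tag{A.2}$$

The deviation exceeds the first term with probability at most $e^{-\ell}$, by Eq A.1 with $\rho_i=2\gamma_i$. It exceeds the second with probability at most $e^{-\ell}$, by Lemma 1. The conditional probability of an infeasible output is therefore at most $2e^{-\ell}=2\delta_{\mathrm r}/3$. Average over $\mathcal F_{\mathrm{pre}}$ and add $\Pr(\pi_t\notin\mathcal U_T)$. □

*Proof of Corollary 1.* The radius entered the preceding proof only through Eq A.2. The new radius satisfies that inequality with $\ell^\circ$ in place of $\ell$, and $2e^{-\ell^\circ}=\delta_{\mathrm r}$. □

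## B Execution Power from a Tangent Line

The second theorem of Anonymous (2027) gives a sufficient condition for release. Its original proof also bounds the mean and the second moment separately. A tangent line to the radius merges them into a single sum.

Condition on $\mathcal F_{\mathrm{pre}}$ and write $d=d(a^\star)$. Let $e_0=\mathbf 1$, and let $e_g$ be the indicator vector of group $g$. Put $s_h(q)=q^\top e_h$ and $u_h=e_h\odot(d+\beta_h\mathbf 1)$. Let $\omega_M(u,\varepsilon)$ be the supremum of $|u^\top(q-q')|$ over probability vectors with $\|M(q-q')\|_\infty\le\varepsilon$. For $0<\kappa<1$, define

$$K_T=\sum_{q\in\mathcal U_T}|\mathcal H(q)|,\qquad \tau=\log\frac{2K_T}\kappa,\qquad \nu_w=\mathbb E\widehat v_w,\qquad r_{\max}=\max_{q\in\mathcal U_T}r_{\mathrm{id}}(q),$$

$$E_w=2\eta_w+\sqrt{8\nu_w(\ell+\tau)}+\tfrac{10}3b_w(\ell+\tau).$$

**Theorem 2** (Execution under prior ambiguity)**.** *Fix a pre-audit realization in which $\mathcal U_T$ is nonempty and contains no protected prior. Assume that $\|\widehat m-\widehat Mq-M(\pi_t-q)\|_\infty\le r_{\mathrm{id}}(q)$ for all $q\in\mathcal Q$, and that*

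$$\pi_t^\top u_h\ge\omega_M(u_h,2r_{\max})+s_h(q)E_{w_h(q)}\qquad\text{for all }q\in\mathcal U_T,\ h\in\mathcal H(q).$$

*Then $\Pr(\widehat a=a^\star\mid\mathcal F_{\mathrm{pre}})\ge1-\kappa/2$.*

This implies the original statement, which has $10$ in place of $8$ and $\kappa$ in place of $\kappa/2$.

*Proof.* By the triangle inequality, every retained $q$ satisfies $\|M(\pi_t-q)\|_\infty\le2r_{\max}$. For $h\in\mathcal H(q)$ and $w=w_h(q)$, the hypothesis then gives

$$s_h(q)(w^\top d+\beta_h)=q^\top u_h\ge s_h(q)E_w.$$

So this check passes whenever $w^\top d-L_w\le E_w$. Drop the subscript $w$, and use $\xi_i,D,U$ as in Lemma 1. Since $w^\top d-L_w\le2\eta+r-D$ and $K_Te^{-\tau}=\kappa/2$, it suffices to show that, with probability at least $1-e^{-\tau}$,

$$r-D\le\sqrt{8\nu(\ell+\tau)}+\tfrac{10}3b\ell+2b\tau.\tag{B.1}$$

If $\nu=0$, then $U=D=0$ almost surely, and Eq B.1 follows from Eq 3. Otherwise, put $x=\sqrt{2\nu/(\ell+\tau)}$ and $y=x+b$. The arithmetic–geometric mean inequality gives

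$$r\le2\sqrt{\ell(U+b^2\ell)}+\tfrac43b\ell\le\ell y+\frac{U+b^2\ell}y+\tfrac43b\ell\le\frac Uy+\ell x+\tfrac{10}3b\ell.$$

The independent variables $Y_i=(\xi_i^2/y-\xi_i)/(y+b)$ satisfy $|Y_i|\le|\xi_i|/y\le1$. From $e^z\le1+z+z^2$ on $[-1,1]$, we obtain $\mathbb E\exp\sum_i(Y_i-\mathbb EY_i)\le e^{\nu/y^2}$. By Markov's inequality, with probability at least $1-e^{-\tau}$,

$$\frac Uy-D\le\frac\nu y+(y+b)\Big(\frac\nu{y^2}+\tau\Big)\le\frac{2\nu}x+(x+2b)\tau.$$

The last step uses $x\le y$ and $x(y+b)=y^2-b^2\le y^2$. Adding the last two displays and substituting $x$ gives Eq B.1. □

## C Limitations

**Assumptions.** Exact label shift, membership of the target prior in the dictionary, and independent calibration are inherited from TailSafe. As in the original, the proofs assume exact arithmetic. Lemma 1 concerns a fixed sample and does not permit optional stopping.

**Scope.** The ambiguity dual and the template-neighborhood extension of Anonymous (2027) are neither used nor reproved. The counts in Section 4.3 are evaluations of formulas, and the smaller radius has not been tested on image benchmarks.
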